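# How Many Centers Does a Learn-As-you-GO (LAGO) Trial Need When Intervention Components Cannot Be Lowered?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learn-As-you-GO (LAGO) trial revises a multicomponent intervention package in stages, seeking an affordable package that reaches an outcome goal. A recently proposed safeguard forbids lowering components below their earlier levels. This article determines the price of that safeguard when no parametric outcome model is available. The effect is assumed only to be continuously differentiable, nondecreasing and pseudoconcave in the spending on $P$ components. Suppose that some package of cost 1 reaches the goal, that each of $J$ centers may implement packages of cost up to $R>1$, and that components may be lowered by at most $D$ in total. A consistent design exists whenever
$$J(R-1-\log R)+D(1-1/R)>\log P.$$
This boundary is sharp, including its constants, as $P\to\infty$. Below it no design is consistent, whatever the numbers of participants and stages. A trial that never lowers a component therefore needs asymptotically $\log P/(R-1-\log R)$ centers. If all centers share one package, it needs a budget of about $\log P$ times the optimal cost. The proposed design allows unmeasured, time-varying center effects.

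*Keywords:* adaptive designs, de-implementation, minimax lower bounds, online covering, stepped wedge trials.

## 1 Introduction

The LAGO design lets investigators change an intervention package while a trial is under way. After each stage, the accumulated data are used to recommend a package that is expected to reach an outcome goal at low cost. Nevo, Lok and Spiegelman (2021) developed the theory for binary outcomes, and Bing et al. (2025) for continuous outcomes. Bui et al. (2026) allowed centers to take part in several stages and used fixed center effects to control confounding by indication.

When a center takes part repeatedly, a new recommendation may take away something the center already provides. Bui et al. (2026) found that this can be damaging. In their simulations based on the EXTRA-CVD study, noisy estimates led LAGO to weaken the package. The expected stage 2 reduction in blood pressure was 3.37 mmHg, against 5.71 mmHg without adaptation. Using the stage 1 package as a lower bound raised the reduction to 6.07 mmHg, and raised the mean cost from 2.28 to 4.05. They suggested extending this *lower bound adjustment* to many stages, possibly with gradual relaxation, and listed the choice of the number of centers as an open design question. Similar restrictions arise in stepped wedge trials, where an intervention stays in place once introduced (Hussey and Hughes, 2007).

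Under a correctly specified linear model, the restriction is no obstacle in large samples, since small doses in one center reveal the whole response surface. Without such extrapolation, a center learns what a package does only by implementing it, and must then keep it. Each center can follow just one increasing path through the space of packages. Centers thus become a resource that additional participants cannot replace.

This article quantifies that resource in three results.

1. A staggered design with a multiplicative update is consistent whenever $J(R-1-\log R)+D(1-1/R)>\log P$.
2. For large $P$, no design is consistent if the left side is at most $(1-\varepsilon)\log P$. This holds even for concave effects observed without noise.
3. For $D=0$ and $R$ near 1, the required order of $J$ is unchanged if one asks only for a fixed positive probability of success.

Learning with monotone decisions has been studied for a single price or dose (Jia, Li and Ravi, 2021; Chen, 2021) and for objectives that separate across groups (Salem, Gupta and Kamble, 2021). The closest mathematical work is on online covering. There, multiplicative updates in the tradition of Littlestone (1988) lose a factor of order $\log P$ along one increasing path, and this order is optimal (Buchbinder and Naor, 2009). When decreases are allowed and the budget has slack $\varepsilon$, Bhattacharya et al. (2023) bound the total movement within a factor of order $\varepsilon^{-1}\log(P/\varepsilon)$. Our update and its entropy potential are adapted from that literature.

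The main new contribution is the matching lower bound. We know of no earlier sharp result for several increasing paths. Even for one path, the lower bounds known to us give the dependence on $P$ and on $\varepsilon$ separately, whereas Theorem 2 gives the product $\varepsilon^{-1}\log P$ with its exact constant.

Section 2 gives the assumptions, the design and the theorems. Section 3 illustrates the number of centers required, and Section 4 discusses limitations. Appendices A–D contain the proofs.

## 2 Notation, Assumptions, and Main Results

A package is a vector $x\in[0,\infty)^P$, $P\ge2$, where $x_p$ is the amount spent on component $p$. Its cost is $|x|=\sum_p x_p$. For a set $S$ of components, write $x(S)=\sum_{p\in S}x_p$. Positive parts, minima and inequalities between vectors are componentwise. Logarithms are natural.

Center $j=1,\dots,J$ implements package $x_j^{(k)}$ in stage $k=1,\dots,K$, starting from usual care, $x_j^{(0)}=0$. Within a center and stage, participants are assigned to intervention ($I=1$) or control ($I=0$).

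**Assumption 1 (Outcome Model).** The outcome of participant $i$ is
$$Y_{ij}^{(k)}=\gamma_j^{(k)}+I_{ij}^{(k)}f\big(x_j^{(k)}\big)+\epsilon_{ij}^{(k)}.$$
The center effects $\gamma_j^{(k)}$ are arbitrary. Given the past and the current packages and assignments, the errors in a stage are independent, have mean zero, and are sub-Gaussian with variance proxy $\sigma^2$.

**Assumption 2 (Shape).** The unknown effect $f$ is continuously differentiable and nondecreasing in each component, with $f(0)=0$. It is pseudoconcave: $f(z)>f(x)$ implies $\nabla f(x)^\top(z-x)>0$.

Monotonicity says that no component is harmful, which is the setting in which Bui et al. (2026) recommend their adjustment. Pseudoconcavity allows any concave response, including interactions, composed with an unknown link function with positive derivative.

**Assumption 3 (Attainable Goal).** For the outcome goal $\theta>0$, there is an unknown package $x^*$ with $|x^*|=1$ and $f(x^*)\ge\theta$.

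This assumption fixes the unit of cost. By monotonicity, it also holds if a cheaper package reaches the goal. Let $\mathcal F_P$ be the class of effects satisfying Assumptions 2 and 3.

A *design* has a prespecified number of stages. It chooses packages, sample sizes and assignments using earlier data and independent randomization. It ends by recommending a package $\hat x$, which need not have been implemented.

**Assumption 4 (Budget and Lower Bounds).** Whatever data are observed, $|x_j^{(k)}|\le R$ for all $j,k$, the final recommendation satisfies $|\hat x|\le R$, and
$$\sum_{j=1}^J\sum_{k=1}^K\Big|\big(x_j^{(k-1)}-x_j^{(k)}\big)_+\Big|\le D.$$

Such a design is called a *$(J,R,D)$-design*. The case $D=0$ applies the lower bound adjustment at every stage in every center. A positive $D$ relaxes it.

A sequence of $(J,R,D)$-designs is *consistent at $f$* if $\Pr\{f(\hat x)\ge\theta-\delta\}\to1$ for every $\delta>0$. It is *consistent* if this holds at every $f\in\mathcal F_P$. As in earlier LAGO theory, $J$ stays fixed while the sample size grows. Here the number of stages may also grow.

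Define
$$\varphi(R)=R-1-\log R,\qquad \Phi(J,R,D)=J\varphi(R)+D\Big(1-\frac1R\Big).\tag{2.1}$$

### 2.1 A staggered multiplicative design

Choose an initial package $\pi$ with positive entries and $|\pi|=1$. Choose a step size $0<\tau<\min(1/2,R-1)$, and set
$$s=\tau^2/P,\qquad m=\lfloor (R-1)/\tau\rfloor,\qquad m'=\lfloor D/\tau\rfloor,\qquad R_\tau=1+m\tau .$$
One center is active at a time, and the others keep their current packages. A *round* starting from package $x$ has three steps.

1. Run $P+1$ stages, with $n$ participants per arm, at the packages
$$x,\quad x+se_1,\quad x+s(e_1+e_2),\quad\dots,\quad x+s(e_1+\dots+e_P),$$
where $e_p$ is the $p$th unit vector. Let $\hat f_0,\dots,\hat f_P$ be the differences between the arm means.
2. Compute
$$\hat g_p=\frac{(\hat f_p-\hat f_{p-1})_+}{s},\qquad a_p=\frac{\hat g_p}{\hat g^\top x+\sqrt\tau}.$$
3. Replace $x$ by $x^+$, where
$$x_p^+=x_p\{1+(\tau-\tau^2)a_p\}+c\tag{2.2}$$
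and $c$ is chosen so that $|x^+|=|x|+\tau$.

Since $a^\top x\le1$, we have $c\ge s$. Thus $x^+$ is at least as large as every package used in the round. Essentially, new money is allocated in proportion to current spending times estimated marginal effect.

Center 1 starts from $\pi$ and runs $m$ rounds, producing a package $x$ of cost $R_\tau$. Center 2 starts from $x/R_\tau$ and runs $m$ rounds, and so on. Each center inherits the composition reached by its predecessor, scaled back to cost 1.

Finally, center $J$ runs $m'$ additional rounds. Before each, its package is scaled from cost $R_\tau$ to cost $R_\tau-\tau$. The recommendation $\hat x$ is the starting package of the round with the largest $\hat f_0$ in the whole trial.

This is a $(J,R,D)$-design with $K=(P+1)(Jm+m')$ stages.

### 2.2 Consistency

Write $\mathrm{KL}(x^*\|\pi)=\sum_p x_p^*\log(x_p^*/\pi_p)$.

**Theorem 1 (Consistency).** *Suppose that Assumptions 1–3 hold and that $\Phi(J,R,D)>\mathrm{KL}(x^*\|\pi)$. Let $\tau\to0$ and $\alpha\to0$, with*
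$$n\ge4\sigma^2P^2\tau^{-5}\log(2K/\alpha).$$
*Then the design of Section 2.1 is consistent at $f$. In particular, with $\pi=(1/P,\dots,1/P)$, it is consistent on all of $\mathcal F_P$ whenever*
$$\Phi(J,R,D)>\log P.\tag{2.3}$$
*If $f$ is also concave with a Lipschitz gradient, then for all small $\tau$, $f(\hat x)\ge\theta-O(\sqrt\tau)$ with probability at least $1-\alpha$.*

The proof in Appendix A follows the Kullback–Leibler divergence between $x^*$ and the current composition. While the goal is unmet, spending an additional $dr$ at cost $r$ reduces this divergence by at least about $(1-1/r)\,dr$. One center therefore contributes $\int_1^R(1-1/r)\,dr=\varphi(R)$. One unit withdrawn and spent again at the budget limit contributes $1-1/R$.

*Remark 1.* Theorem 1 also holds when the components have upper limits, as is usual in LAGO. See Appendix A.2.

### 2.3 Impossibility below the boundary

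A design could do much more than the one in Section 2.1. It could fit a response surface to all past data, run centers in parallel, return to earlier centers, or make large jumps. The next theorem shows that none of this improves on (2.3) to first order.

In both lower bounds, the center effects are zero and the errors are i.i.d. with any fixed distribution, possibly degenerate at zero.

**Theorem 2 (Impossibility).** *For every $\varepsilon\in(0,1)$ there are constants $P_0$ and $C$ with the following property. Let $P\ge P_0$, $J\ge1$, $R\ge1+\varepsilon$ and $D\ge0$ satisfy*
$$\Phi(J,R,D)\le(1-\varepsilon)\log P.\tag{2.4}$$
*Then there is a finite family $\mathcal G\subset\mathcal F_P$ of smooth concave effects such that every $(J,R,D)$-design satisfies*
$$\max_{f\in\mathcal G}\ \Pr\nolimits_f\big\{f(\hat x)\le\theta(1-P^{-C})\big\}\ge\frac1{\#\mathcal G}.$$
*The family does not depend on the sample size or the number of stages. Hence no sequence of $(J,R,D)$-designs is consistent.*

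The proof has three steps. First, Appendix B builds concave effects from ordered lists of requirements of the form $x(S)\ge q$. A requirement has no influence on the outcome until all earlier ones are nearly met.

Second, Appendix C attaches to each center a set $S$ whose membership evolves as a two-state Markov chain. The set is refreshed whenever the center comes close to meeting its requirement.

Third, a change of measure shows that a single package of cost 1 meets all the requirements, provided a certain relative entropy stays below $\log P$. With a tuning parameter $y$, the entropy used per unit of new spending at cost $r>1$ is approximately
$$\frac{(1-y)^2}{1-ry^2}.$$
Its minimum over $0<y<r^{-1/2}$ is attained at $y=1/r$ and equals $1-1/r$. This is the rate in Theorem 1.

*Remark 2.* The shortfall in Theorem 2 is small for concave effects, but an unknown link can make it nearly total. Compose each $f\in\mathcal G$ with one smooth function that has positive derivative, fixes $0$ and $\theta$, and maps $\theta(1-P^{-C})$ below $\theta/100$. The new effects belong to $\mathcal F_P$, and the same proof gives the conclusion with the event $f(\hat x)\le\theta/100$.

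### 2.4 Centers, budget, and relaxation of the lower bounds

**Corollary 1.** *As $P\to\infty$:*

*(a) For fixed $R>1$ and $D=0$, the smallest number of centers that permits a consistent design is*
$$(1+o(1))\,\frac{\log P}{R-1-\log R}.$$

*(b) If $D=0$ and all intervention centers share one package in each stage, the infimum of the budgets that permit a consistent design is $(1+o(1))\log P$, however many centers take part.*

*(c) For fixed $J$ and $R>1$, the infimum of the allowances $D$ that permit a consistent design is*
$$(1+o(1))\,\frac{R}{R-1}\log P.$$

*Proof.* Parts (a) and (c) follow by solving (2.3) and (2.4) for $J$ and for $D$. In (b), the trial evaluates $f$ along a single increasing path, so one center with a larger sample can reproduce it. Apply both theorems with $J=1$, using $\varphi(R)/R\to1$ as $R\to\infty$. ∎

The order $\log P$ in (b) is the familiar one from online covering.

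### 2.5 Trials with a fixed probability of success

Consistency requires the probability of failure to vanish. For tight budgets, accepting a substantial probability of failure saves at most a constant factor in the number of centers.

**Theorem 3 (Probability of Success).** *Fix $\varepsilon\in(0,1/10]$. There is a constant $C$ such that, for every $(J,1+\varepsilon,0)$-design, some smooth concave $f\in\mathcal F_P$ satisfies*
$$\Pr\nolimits_f\big\{f(\hat x)>\theta(1-P^{-C})\big\}\le\frac{300\,\varepsilon^2J}{\log P}+o(1).$$
*The remainder tends to zero as $P\to\infty$, uniformly over $J$ and over designs.*

For comparison, Theorem 1 uses about $2\varepsilon^{-2}\log P$ centers when $\varepsilon$ is small. The proof is in Appendix D.

## 3 Illustrative Example: Planning the Number of Centers

By Theorem 1, $\lfloor\log P/\varphi(R)\rfloor+1$ centers suffice for a trial that never lowers a component. Table 1 evaluates this bound. Its last row corresponds to the 73 implementation strategies catalogued by Powell et al. (2015).

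**Table 1.** Number of centers sufficient for consistency when $D=0$.

| Components $P$ | $R=1.25$ | $R=1.5$ | $R=2$ | $R=3$ |
|---|---|---|---|---|
| 5 | 60 | 18 | 6 | 2 |
| 10 | 86 | 25 | 8 | 3 |
| 73 | 160 | 46 | 14 | 5 |

The bound depends much more on the budget than on the number of candidate components. A good initial guess also helps, since it replaces $\log P$ by $\mathrm{KL}(x^*\|\pi)$.

Investigators need not know the optimal cost. Given $J$ centers and a monetary budget $B$, they can choose $R$ with $J\varphi(R)>\log P$ and use $B/R$ as the unit of cost. The design is then consistent whenever the goal can be reached at cost $B/R$ or less. With ten components and eight centers, for example, it is consistent whenever half the budget would have sufficed.

## 4 Discussion

For large $P$, the single quantity $\Phi(J,R,D)$ determines whether a LAGO trial with lower bounds can find an affordable, effective package without a parametric model. It also gives an exchange rate: one additional center is worth $R\varphi(R)/(R-1)$ units of de-implementation. Centers have this value only if they follow different paths. Under a common recommendation, additional centers improve precision but do not remove the factor $\log P$ in the budget.

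The results have several limitations. The sufficient condition holds for every $P$, but it is sharp only as $P\to\infty$ and can be conservative with few components. The exact constant concerns consistency. For a fixed probability of success, only the order is established, and only for $D=0$ and tight budgets. The design uses many stages, its sample sizes have not been optimized, and its finite-sample performance has not been simulated. Finally, centers are assumed to implement the recommended packages. The number of stages needed near the boundary, and the effect of non-adherence, remain open.

# Supplementary Materials

## A Proof of Consistency Theorem 1

### A.1 Main argument

Given the past, each difference of arm means equals $f$ at the implemented package plus a sub-Gaussian error with variance proxy $2\sigma^2/n$. The center effect cancels. By the choice of $n$ and a union bound, with probability at least $1-\alpha$ all $K$ errors are at most $s\sqrt\tau$ in absolute value. We work on this event.

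On the compact set $\{x\ge0:|x|\le R\}$, let $L$ bound the partial derivatives of $f$, and let $\omega$ be their common modulus of continuity for the $\ell_1$ distance. All packages in a round lie within distance $\tau^2$ of its starting package $x$. By the Mean Value Theorem and $\nabla f\ge0$,
$$\|\hat g-\nabla f(x)\|_\infty\le\omega(\tau^2)+2\sqrt\tau,\qquad 0\le\hat g_p\le L+2.\tag{A.1}$$

We claim that, for all small $\tau$, some round satisfies
$$\hat g^\top(x^*-x)<\sqrt\tau.\tag{A.2}$$
Suppose not. Then $a^\top x^*\ge1$ in every round. Define $\Psi(x)=\sum_px_p^*\log x_p$. We use (2.2), the bound $\tau a_p\le(L+2)\sqrt\tau$, and the inequality $\log(1+u)\ge u(1-u)$ for $u\ge0$. For small $\tau$, they give
$$\Psi(x^+)-\Psi(x)\ge\tau\kappa_\tau,\qquad \kappa_\tau=(1-\tau)\{1-(L+2)\sqrt\tau\}.$$

Each of the $J-1$ transfers between centers changes $\Psi$ by $-\log R_\tau$. Each of the $m'$ reductions changes it by $\log(1-\tau/R_\tau)$. The last package computed has cost $R_\tau$. By nonnegativity of the Kullback–Leibler divergence, its value of $\Psi$ is at most $\log R_\tau+\sum_px_p^*\log x_p^*$. Since $\Psi$ starts at $\Psi(\pi)$,
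$$(Jm+m')\tau\kappa_\tau-J\log R_\tau+m'\log(1-\tau/R_\tau)\le\mathrm{KL}(x^*\|\pi).$$
The left side is deterministic and tends to $\Phi(J,R,D)$ as $\tau\to0$. This contradicts the hypothesis for small $\tau$ and proves (A.2).

For a round satisfying (A.2), inequality (A.1) yields
$$\nabla f(x)^\top(x^*-x)\le\sqrt\tau+(R+1)\{\omega(\tau^2)+2\sqrt\tau\}=:\zeta_\tau,\tag{A.3}$$
and $\zeta_\tau\to0$.

Fix $\delta>0$. On the compact set $\{x\ge0:|x|\le R,\ f(x)\le\theta-\delta/2\}$, the left side of (A.3) is continuous, and it is positive by Shape Assumption 2. It is therefore bounded away from zero there. For small $\tau$, the round in question must have $f(x)>\theta-\delta/2$. The choice of $\hat x$ then gives
$$f(\hat x)\ge f(x)-2s\sqrt\tau\ge\theta-\delta.$$
This proves consistency at $f$. For uniform $\pi$, we have $\mathrm{KL}(x^*\|\pi)\le\log P$, so (2.3) is sufficient.

If $f$ is concave, then $\theta-f(x)\le\nabla f(x)^\top(x^*-x)\le\zeta_\tau$. With a Lipschitz gradient, $\zeta_\tau=O(\sqrt\tau)$. ∎

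### A.2 Upper limits on the components

Suppose that packages must satisfy $x\le U$, and that some $z^*\le U$ with $|z^*|\le1$ reaches the goal. Take $x^*\ge z^*$ with $|x^*|=1$. Run the same design, but deliver or recommend $\min(x,U)$ in place of $x$. This increases neither the cost nor the amount lowered.

Put $z=\min(x,U)$ and $t_p=\min\{1,(U_p-x_p)_+/s\}$. Then (A.1) holds with $t_p\,\partial_pf(z)$ in place of $\partial_pf(x)$, and the proof of (A.2) is unchanged. Checking the cases $t_p=0$, $0<t_p<1$ and $t_p=1$ shows that
$$t_p(x_p^*-x_p)\ge z_p^*-z_p-s.$$
Hence (A.3) becomes $\nabla f(z)^\top(z^*-z)\le\zeta_\tau+L\tau^2$, and the proof concludes as before. ∎

## B Two Lemmas for the Lower Bounds

The first lemma provides a resisting oracle in the sense of Nemirovsky and Yudin (1983).

Fix $\mu\in(0,1/2]$. A *test* is a pair $(S,q)$ with $S\subset\{1,\dots,P\}$ and $2\mu\le q\le1$. A package $x$ *passes* the test if $x(S)\ge q$, and *fails* it if $x(S)\le q-2\mu$.

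**Lemma 1 (Hidden Tests).** *To every ordered list of $N\ge1$ tests one can associate a smooth, concave, nondecreasing function $f$ with $f(0)=0$, in such a way that:*

*(i) if $x$ passes all the tests, then $f(x)=\theta$;*

*(ii) if $x$ fails test $t$, then $f(x)\le\theta(1-\mu^N)$, and the value $f(x)$ is determined by the first $t$ tests alone.*

*Proof.* Fix a smooth probability density $\psi$ supported in $\{z\ge0:|z|\le\mu\}$. Define
$$H_0(x)=\max_{t\le N}\mu^t\{q_t-x(S_t)\}_+,\qquad H(x)=\int H_0(x+z)\psi(z)\,dz.$$
The function $H$ is smooth, convex and nonincreasing. It vanishes at every package that passes all the tests.

Suppose that $x\ge0$ fails test $t$, and let $z$ be in the support of $\psi$. The $t$th term of $H_0(x+z)$ is at least $\mu^{t+1}$, and every later term is at most $\mu^{t+1}$. Thus $H(x)\ge\mu^{t+1}$, and $H(x)$ depends only on the first $t$ tests.

The zero package fails test 1, so $H(0)$ depends only on that test, and $0<H(0)\le\mu$. The function $f=\theta\{1-H/H(0)\}$ has the stated properties. ∎

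The second lemma uses truncated importance weights, as in Chatterjee and Diaconis (2018).

**Lemma 2 (A Package of Cost One).** *Let $Q\ll\Pi$ be distributions on a finite set, let $W=dQ/d\Pi$, and let $E_1,\dots,E_N$ be events. Suppose that $Q(W>\Lambda)\le\delta$, where $\Lambda\ge1$ and $0<\delta<1$. Draw $\xi_1,\dots,\xi_P$ independently from $\Pi$, and put $S_t=\{p:\xi_p\in E_t\}$. With probability at least*
$$1-(N+1)\exp\{-\delta^2P/(3\Lambda)\},$$
*there is a package $x^*$ with $|x^*|=1$ and $x^*(S_t)\ge Q(E_t)-3\delta$ for every $t$.*

*Proof.* Let $W_p=W(\xi_p)\mathbb 1[W(\xi_p)\le\Lambda]$. Both $W_p$ and $W_p\mathbb 1[p\in S_t]$ lie in $[0,\Lambda]$ and have variance at most $\Lambda$. The first has mean at most 1, and the second has mean at least $Q(E_t)-\delta$. By Bernstein's inequality and a union bound, with the stated probability,
$$\frac1P\sum_pW_p\le1+\delta,\qquad\frac1P\sum_{p\in S_t}W_p\ge Q(E_t)-2\delta\quad\text{for all }t.$$
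Take $x_p^*=W_p/\{P(1+\delta)\}$, and increase any component until the cost is 1. ∎

## C Proof of Impossibility Theorem 2

### C.1 Constants and reduction to deterministic designs

Extend $\varphi$ by zero on $[0,1]$. It is convex, and its derivative $w(r)=(1-1/r)_+$ is nondecreasing and 1-Lipschitz. Write $\Phi=\Phi(J,R,D)$ and $C_0=(1+\varepsilon)/\varphi(1+\varepsilon)$. Convexity gives $w(R)\ge\varphi(R)/R\ge1/C_0$, so
$$JR+D\le C_0\Phi\le C_0\log P.\tag{C.1}$$

Choose $\eta\in(0,1/10]$, depending only on $\varepsilon$, such that
$$\frac{(1+\eta)(1+3\eta C_0)(1-\varepsilon)}{1-2\eta}\le1-\frac\varepsilon2.\tag{C.2}$$
Set
$$\rho=\eta^3,\qquad q=\rho-3\rho^2,\qquad\mu=\frac{\rho^2}2,\qquad b=\rho-4\rho^2,\qquad T=\Big\lceil\frac{\log P}{\rho^2\eta^2}\Big\rceil.$$
Every test in this appendix has threshold $q$. Thus $x$ fails the test with set $S$ exactly when $x(S)\le b$. Implicit constants depend only on $\varepsilon$.

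Consider all lists of at most $J+T$ tests for which some package of cost 1 passes every test. Let $\mathcal G$ consist of the functions that Lemma 1 associates with these lists. It is a finite subset of $\mathcal F_P$. Since $J+T=O(\log P)$, there is a constant $C$ with $\mu^{J+T}\ge P^{-C}$.

Fix a realization of the entire error array and of the design's randomization. The design is now deterministic, and it depends on $f$ only through the values of $f$ at the implemented packages. We will find $f\in\mathcal G$ for which it returns $f(\hat x)\le\theta(1-\mu^{J+T})$. Since this holds for every realization, the failure probabilities over $f\in\mathcal G$ sum to at least 1, which proves the theorem.

The effect $f$ is found by a random construction. All probabilities below refer to that construction.

### C.2 Construction of the tests

Let $y_0=\eta/\sqrt R$, and let $\mathcal Y$ be the set of positive integer multiples of $y_0$ that are at most $1-\eta$. For $r\in[0,R]$, let $y(r)$ be the largest $y\in\mathcal Y$ with $ry\le1$. If there is none, put $y(r)=y_0$. Then $y=y(r)$ satisfies
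$$\eta\le1-y\le w(r)+2\eta,\qquad ry^2\le\max(y,\eta^2).\tag{C.3}$$

Each center $j$ has a current set $S^j$. Initially, each component belongs to each $S^j$ independently with probability $\rho$. These $J$ sets form the first $J$ tests.

A *refresh* of $S^j$ with parameter $y$ changes memberships independently:

- each member leaves with probability $\rho$;
- each nonmember joins with probability $\rho^2y^2/(1-\rho)$.

The resulting set becomes the current $S^j$ and is appended to the list of tests.

Now run the design, handling the centers one at a time within each stage. When center $j$ changes its package from $x'$ to $x''$, move a point $x$ continuously along the straight segments
$$x'\ \longrightarrow\ \min(x',x'')\ \longrightarrow\ x''.$$
Whenever $x(S^j)$ reaches $b$, pause and refresh $S^j$ repeatedly, with parameter $y(|x|)$, until $x(S^j)<b$. Call this sequence of refreshes a *burst*.

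When the move is complete, $x''$ fails a test already on the list. By Lemma 1(ii), the value $f(x'')$ is now determined, whatever tests are appended later. Give this value to the design.

Abort the construction immediately after the $T$th refresh, if there is one. Otherwise the design ends and returns $\hat x$. In that case, append a final test whose set includes each component independently with probability $b/(2R)$. By Markov's inequality, $\hat x$ fails the final test with conditional probability at least $1/2$.

### C.3 Bounding the refreshes by the spending

Let $y_t$ be the parameter of the $t$th refresh. Let $d_t$ be the resulting decrease in $x(S^j)$, which may be negative. Just before a refresh, $x(S^j)\ge b$. Writing $r=|x|$ and using (C.3),
$$\begin{aligned}
\mathbb E(d_t\mid\text{past})&\ge\rho b-\frac{\rho^2ry_t^2}{1-\rho}\\
&\ge\rho^2(1-y_t-\eta^2-6\rho)\\
&\ge(1-2\eta)\rho^2(1-y_t).
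\end{aligned}\tag{C.4}$$
The last step uses $\eta^2+6\rho\le2\eta^2\le2\eta(1-y_t)$.

Next we bound $\sum_t(1-y_t)d_t$ on every realization. Along the path of center $j$, let $dV^+$ and $dV^-$ denote the amounts added and removed. Put $D_j=\int dV^-$, so that $\sum_jD_j\le D$. The path starts at zero, stays within the budget, and satisfies $d|x|=dV^+-dV^-$. Therefore
$$\int dV^+\le R+D_j,\qquad\int w(|x|)\,dV^+\le\varphi(R)+w(R)D_j.\tag{C.5}$$

Consider a burst at cost $r$, with parameter $y=y(r)$. It starts at $x(S^j)=b$, so the sum $g$ of its decreases is at most $b\le\rho$. In particular, the last burst of a center contributes at most $\rho$ to $\sum_t(1-y_t)d_t$, even if the construction is aborted during it.

For any other burst, $g>0$, and at least $g$ must be added before that center's next burst. Let $\ell$ be the amount removed between the two bursts. Throughout this interval $|x|\ge r-\ell$, so $w(|x|)\ge w(r)-\ell$. By (C.3),
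$$(1-y)g\le\{w(r)+2\eta\}g\le\int_{\text{interval}}\{w(|x|)+2\eta\}\,dV^++\rho\ell.$$
Sum over bursts and centers, and apply (C.5) and (C.1):
$$\sum_t(1-y_t)d_t\le\Phi+2\eta(JR+D)+\rho(D+J)\le(1+3\eta C_0)\Phi.\tag{C.6}$$

Define
$$\mathcal I=(1+\eta)\rho^2\sum_t(1-y_t)^2.$$
There are at most $T$ refreshes. Whether the $t$th occurs, and with which parameter, is determined before it is drawn. Hence (C.4), (C.6), (2.4) and (C.2) imply
$$\mathbb E\,\mathcal I\le(1-\varepsilon/2)\log P.$$
By Markov's inequality, with probability at least $\varepsilon/4$,
$$\mathcal I\le(1-\varepsilon/4)\log P.\tag{C.7}$$

Every refresh adds at least $\rho^2\eta^2$ to $\mathcal I$. Thus (C.7) implies that fewer than $T$ refreshes occur, and that the construction is not aborted. With probability at least $\varepsilon/8$, therefore, (C.7) holds and $\hat x$ fails the final test.

### C.4 A package that passes all the tests

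Generate all memberships from independent uniform variables indexed by component and test number. A *schedule* is a sequence $(j_1,y_1),\dots,(j_h,y_h)$ of centers and parameters in $\mathcal Y$, with $h<T$, that satisfies (C.7). By (C.1), the number of schedules is at most
$$T\big(J\sqrt R/\eta\big)^T=\exp\{O(\log P\,\log\log P)\}.\tag{C.8}$$

Fix a schedule. Use the same uniform variables to generate the initial sets, the scheduled refreshes and the final test, without reference to the design. The membership histories of the $P$ components are then i.i.d. Call their distribution $\Pi$.

Define a second distribution $Q$ on histories as follows.

- The initial memberships have the same distribution as under $\Pi$.
- At a refresh with parameter $y$, a member leaves with probability $\rho y$, and a nonmember joins with probability $\rho^2y/(1-\rho)$.
- Membership in the final test has probability 1.

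This is a two-state version of the change of transition rates used by Donsker and Varadhan (1975). It preserves the membership probability $\rho$, because
$$\rho\cdot\rho y=(1-\rho)\cdot\frac{\rho^2y}{1-\rho}.$$
Thus every test has membership probability at least $\rho$ under $Q$. Let $W=dQ/d\Pi$.

*Mean of $\log W$.* For Bernoulli distributions with $v\le1/2$, the inequality $\log z\le z-1$ gives
$$\mathrm{kl}(u\|v)\le u\log(u/v)+v-u+2(u-v)^2.$$
The contribution of one refresh to $\mathbb E_Q\log W$ is therefore
$$\begin{aligned}
&\rho\,\mathrm{kl}(\rho y\|\rho)+(1-\rho)\,\mathrm{kl}\Big(\frac{\rho^2y}{1-\rho}\Big\|\frac{\rho^2y^2}{1-\rho}\Big)\\
&\quad\le\rho^2(y\log y+1-y)+\rho^2(-y\log y+y^2-y)+4\rho^3(1-y)^2\\
&\quad\le(1+\eta)\rho^2(1-y)^2.
\end{aligned}$$
The final test contributes $\log(2R/b)=O(\log\log P)$. By (C.7),
$$\mathbb E_Q\log W\le(1-\varepsilon/4)\log P+O(\log\log P).\tag{C.9}$$

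*Variance of $\log W$.* Under $Q$, $\log W$ is a constant plus one term per refresh. Each term is a function of the membership just before and just after that refresh. Its absolute value is at most $M=1+\log(1/y_0)$.

The chains of different centers are independent. Within a chain, each transition matrix has second eigenvalue in $[0,1-\rho y_0]$. Two terms separated by $k$ other refreshes of that chain therefore have covariance at most $4M^2(1-\rho y_0)^k$ in absolute value. Since $1/y_0=O(\sqrt{\log P})$,
$$\mathrm{Var}_Q(\log W)\le TM^2\Big(1+\frac8{\rho y_0}\Big)=O\big\{(\log P)^{3/2}(\log\log P)^2\big\}.\tag{C.10}$$

By (C.9), (C.10) and Chebyshev's inequality,
$$Q\big(W>P^{1-\varepsilon/8}\big)\le\rho^2$$
for large $P$, uniformly over schedules.

Apply Lemma 2 with $\Lambda=P^{1-\varepsilon/8}$ and $\delta=\rho^2$. Except with probability at most
$$(J+T+1)\exp\big(-\rho^4P^{\varepsilon/8}/3\big),$$
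some package of cost 1 spends at least $\rho-3\rho^2=q$ on the set of every test. By (C.8) and a union bound, this holds for all schedules simultaneously with probability tending to 1.

### C.5 Conclusion

For large $P$, the event just obtained intersects the event of probability at least $\varepsilon/8$ from Section C.3. On the intersection, the refreshes actually performed form a schedule. The resulting list has at most $J+T$ tests, and one package of cost 1 passes them all. Its function $f$ therefore belongs to $\mathcal G$.

By Lemma 1(ii), every value given to the design is the true value of this $f$. When run on $f$, the design consequently makes the same choices and returns the same $\hat x$. This package fails the final test, so
$$f(\hat x)\le\theta(1-\mu^{J+T})\le\theta(1-P^{-C}).$$
By the reduction in Section C.1, Theorem 2 follows. ∎

## D Proof of Probability of Success Theorem 3

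Take $\mu=\varepsilon/2$ and $T=\lfloor\log P/(128\varepsilon^2)\rfloor$. The first test has $S_1=\{1,\dots,P\}$ and threshold 1. The sets $S_2,S_3,\dots$ include each component independently with probability $1/2$, and their threshold is $1/2+3\varepsilon$. All sets are drawn independently of the errors and of the design's randomization. Let $f$ be the function that Lemma 1 associates with the first $T+1$ tests.

*The goal is attainable.* Let $Q$ make the $T$ random memberships of a component independent, each with probability $1/2+4\varepsilon$. Since $\mathrm{kl}(1/2+4\varepsilon\|1/2)\le64\varepsilon^2$, the log likelihood ratio has mean at most $\frac12\log P$ under $Q$. Its variance is $O(T)$. By Chebyshev's inequality, Lemma 2 applies for large $P$ with $\Lambda=P^{3/4}$ and $\delta=\varepsilon/3$. It follows that $f\in\mathcal F_P$ with probability $1-o(1)$.

*Each center uncovers few tests.* Fix the errors and the design's randomization, and regard $\hat x$ as the only package of an additional center $J+1$. Reveal test 1. Whenever the design uses a package that fails no revealed test, reveal further tests from the infinite sequence until it fails one. Then give the design the value determined by Lemma 1(ii).

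A package of cost at most $1-\varepsilon$ fails test 1 and causes nothing to be revealed. Let $x$ be the first package of a given center with $|x|>1-\varepsilon$. The sets not yet revealed at that time are independent of the past. By symmetry, each of them independently satisfies $x(S)\le|x|/2$ with probability at least $1/2$. The expected number of further tests up to and including the first such set is at most 2.

For that set $S$, every package $x'\ge x$ within the budget satisfies
$$x'(S)\le\frac{|x|}2+(1+\varepsilon-|x|)\le\frac12+\frac{3\varepsilon}2,$$
so it fails the test. Since $D=0$, this center can cause no test beyond that one to be revealed.

The expected number of random tests revealed is therefore at most $2(J+1)$. By Markov's inequality, with probability at least $1-2(J+1)/T$, no more than $T$ are revealed. On this event, the run coincides with the run on $f$, and $\hat x$ fails one of the tests defining $f$.

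Choose $C$ so that $\mu^{T+1}\ge P^{-C}$. Averaging over the tests, the errors and the randomization gives
$$\Pr\{f(\hat x)>\theta(1-P^{-C})\}\le\frac{2(J+1)}T.$$
Since $f\in\mathcal F_P$ with probability $1-o(1)$, some realization $f\in\mathcal F_P$ has success probability at most
$$(1+o(1))\,\frac{2(J+1)}T\le\frac{300\,\varepsilon^2J}{\log P}+o(1).$$
This proves Theorem 3. ∎
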